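# A Short Proof that Gaussian Projections Approximately Preserve k-DPPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Gillenwater, Kulesza, and Taskar (2012) that a Gaussian projection of the feature vectors changes a $k$-DPP only slightly in variational distance. The original proof rests on a theorem that preserves the volumes of all $k$-subsets at once. We average over subsets instead, and need only the moments of a chi-square variable and the inequalities of Jensen and Markov. The simpler argument also proves more. For any $k$-DPP, a Gaussian projection to $d\ge 24\epsilon^{-2}\log(3/\delta)+k-1$ dimensions gives $L_1$ error at most $6\epsilon\sqrt{k}$ with probability at least $1-\delta$. This implies the original theorem with its stated constants, and the dimension no longer depends on the number of items.

## 1 Introduction

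A fixed-size determinantal point process ($k$-DPP) selects $k$ out of $N$ items, favoring sets whose feature vectors span a large volume. Sampling is costly when the features are high-dimensional, so Gillenwater, Kulesza, and Taskar (2012) proposed multiplying them by a Gaussian matrix with only $d$ rows. Their main theorem states that if $0<\epsilon,\delta<1/2$ and

$$d=\max\left\{\frac{2k}{\epsilon},\ \frac{24}{\epsilon^2}\left(\frac{\log(3/\delta)}{\log N}+1\right)\log 2N+k-1\right\},\tag{1}$$

then with probability at least $1-\delta$ the original and projected models are within $L_1$ distance $e^{6k\epsilon}-1$.

Their proof controls the volume of every one of the $\binom Nk$ sets, and delegates this step to a theorem of Magen and Zouzias (2008). Variational distance, however, is an *average* over sets. Projection multiplies the weight of each possible set by a random factor, and all of these factors have the same distribution. The expectation of an average of their powers can therefore be computed from a single set, however many sets there are and however the factors depend on one another.

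This paper contributes: (1) an elementary inequality that bounds the effect of reweighting a distribution by two such averages, with normalization included; (2) a complete proof of the projection theorem that uses no volume-preservation result, no chi-square tail estimate, and no union bound over sets; and (3) from the same proof, the smaller error $6\epsilon\sqrt k$ at a dimension independent of $N$.

## 2 Related Work

The closest work is that of Gillenwater et al. (2012), whose result is also presented by Kulesza and Taskar (2012). They quote a variant of the Magen–Zouzias theorem, extend it to the normalization constant, and combine the two bounds. Earlier, Deshpande and Rademacher (2010) applied the Magen–Zouzias theorem to approximate volume sampling, which is the same distribution under another name. We know of no previous proof of the projection theorem that avoids uniform volume preservation.

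Volume-preservation theorems begin by expressing a squared volume ratio as a product of chi-square variables. The product is then compared with single chi-square variables using a stochastic ordering theorem of Gordon (1989), both tails are estimated, and a union bound is taken over subsets. Zouzias (2010) gives a detailed account of this method for a fixed target dimension. We keep only the first step, which goes back to Wilks (1932) and Bartlett (1933), and we include its short proof.

Our other tools also have precedents. Applying Markov's inequality to positive and negative moments is a standard way to control Gaussian determinants; see, for example, Hanin and Paouris (2021). Kane and Nelson (2014) use moment bounds in place of a union bound to analyze sketched matrix products. Lie, Sullivan, and Teckentrup (2018) use Jensen's and Hölder's inequalities to bound the expected squared Hellinger error of a posterior with a randomized likelihood, and our Lemma 2 is in a similar spirit. What we add is a combination of these ideas that yields the $k$-DPP theorem directly.

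## 3 Framework

Each item $y_i$, for $i=1,\dots,N$, has a quality $q(y_i)$ and a feature vector $\phi(y_i)\in\mathbb R^D$. Let $B$ be the $D\times N$ matrix with columns $q(y_i)\phi(y_i)$, and let $B_Y$ consist of the columns belonging to a set $Y$. The $k$-DPP (Kulesza and Taskar, 2011) assigns to each set of size $k$ the probability

$$\mathcal P^k(Y)=\frac{\det(B_Y^\top B_Y)}{\sum_{|Y'|=k}\det(B_{Y'}^\top B_{Y'})}.\tag{2}$$

We assume throughout that $1\le k\le\operatorname{rank}B$, as is needed for the denominator to be nonzero. Otherwise $B$ is arbitrary. In particular, the structured $k$-DPPs of Gillenwater et al. (2012), whose items are paths in a graph, are a special case.

Given a $d\times D$ matrix $G$, the projected model $\tilde{\mathcal P}^k$ is obtained by replacing $\phi$ with $G\phi$, and hence $B$ with $GB$. Let $\mathcal S$ be the support of $\mathcal P^k$. For $Y\in\mathcal S$ and any function $f$ on $\mathcal S$, define

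$$r(Y)=\frac{\det\big((GB_Y)^\top GB_Y\big)}{\det(B_Y^\top B_Y)},\qquad \langle f\rangle=\sum_{Y\in\mathcal S}\mathcal P^k(Y)f(Y).$$

Linearly dependent columns remain dependent after projection, so sets outside $\mathcal S$ have weight zero in both models. On $\mathcal S$, provided $\langle r\rangle>0$, projection is simply a reweighting:

$$\tilde{\mathcal P}^k(Y)=\mathcal P^k(Y)\,\frac{r(Y)}{\langle r\rangle}.\tag{3}$$

Angle brackets always denote an average over sets, with $G$ held fixed. Logarithms are natural.

## 4 Random projections

We will prove the following form of the projection theorem.

**Theorem 1.** *Let $1\le k\le\operatorname{rank}B$, $\epsilon>0$, and $0<\delta<1$, and let $d$ be an integer with*

$$d\ge\frac{24}{\epsilon^2}\log\frac3\delta+k-1.\tag{4}$$

*Let $G$ be a $d\times D$ matrix with independent $\mathcal N(0,1/d)$ entries. Then $\tilde{\mathcal P}^k$ is almost surely well defined, and with probability at least $1-\delta$,*

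$$\|\mathcal P^k-\tilde{\mathcal P}^k\|_1=\sum_{|Y|=k}\big|\mathcal P^k(Y)-\tilde{\mathcal P}^k(Y)\big|\le 6\epsilon\sqrt k.\tag{5}$$

This contains the theorem of Gillenwater et al. (2012). Their dimension (1) satisfies (4) because $\log 2N\ge\log N$, and their error bound follows because $6\epsilon\sqrt k\le 6k\epsilon\le e^{6k\epsilon}-1$.

The proof uses two lemmas. The first describes what projection does to a single set.

**Lemma 1.** *Let $d\ge k$, let $G$ have independent $\mathcal N(0,1/d)$ entries, and put $m=d-k+1$. For every $Y\in\mathcal S$, the ratio $r(Y)$ has the distribution of*

$$R=d^{-k}X_mX_{m+1}\cdots X_d,$$

*where the $X_n$ are independent chi-square variables with $n$ degrees of freedom. Moreover, for every integer $t$ with $1\le t\le m/4$,*

$$\mathbb E[R^t]\,\mathbb E[R^{-t}]\le e^{4kt^2/m}.$$

*Proof.* Write $B_Y=UA$, where $U$ has $k$ orthonormal columns and $A$ is an invertible $k\times k$ matrix. Cancelling $\det(A)^2$ gives $r(Y)=d^{-k}\det(H^\top H)$ with $H=\sqrt d\,GU$. Since $U^\top U=I$, the entries of $H$ are independent standard Gaussians.

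By Gram–Schmidt, $\det(H^\top H)$ is the product, over $i=1,\dots,k$, of the squared distance from column $i$ to the span of the earlier columns. Given those columns, the $i$th factor is the squared length of a standard Gaussian vector in their orthogonal complement, which almost surely has dimension $d-i+1$. It is therefore chi-square with $d-i+1$ degrees of freedom and independent of the earlier factors. This proves the first claim.

Integrating against the chi-square density gives $\mathbb E[X_n^s]=2^s\,\Gamma(n/2+s)/\Gamma(n/2)$ for $s>-n/2$. For $n\ge m$ we have $n-2t\ge m/2$, so the identity $\Gamma(x+1)=x\Gamma(x)$ yields

$$\mathbb E[X_n^t]\,\mathbb E[X_n^{-t}]=\prod_{j=0}^{t-1}\frac{n+2j}{n-2t+2j}\le\left(1+\frac{4t}{m}\right)^t\le e^{4t^2/m}.$$

Multiplying over the $k$ values of $n$ proves the second claim, since the powers of $d$ cancel. □

The second lemma explains why this product of moments is the quantity to compute. It holds for any positive reweighting and does not involve determinants.

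**Lemma 2.** *Let $P$ be a probability distribution on a finite set, let $\langle\cdot\rangle$ denote averaging under $P$, and let $Q=Pr/\langle r\rangle$ for a positive function $r$. Then for every $t\ge1$,*

$$\left(1+\tfrac12\|P-Q\|_1\right)^t\le 1+\langle r^t\rangle\langle r^{-t}\rangle.$$

*Proof.* Since $\max\{a,b\}=\frac12(a+b+|a-b|)$, we have $1+\frac12\|P-Q\|_1=\sum_Y\max\{P(Y),Q(Y)\}$. Hence

$$\begin{aligned}
\left(1+\tfrac12\|P-Q\|_1\right)^t
&=\big\langle\max\{1,\,r/\langle r\rangle\}\big\rangle^t\\
&\le\big\langle\max\{1,\,r^t/\langle r\rangle^t\}\big\rangle\\
&\le 1+\langle r^t\rangle\langle r\rangle^{-t}\\
&\le 1+\langle r^t\rangle\langle r^{-t}\rangle.
\end{aligned}$$

The first and last inequalities are Jensen's, for the convex functions $x^t$ and $x^{-t}$. The middle one bounds a maximum by a sum. □

*Proof (of Theorem 1).* Condition (4) forces $d\ge k$. By Lemma 1, $r$ is almost surely positive on $\mathcal S$, so $\tilde{\mathcal P}^k$ is well defined and given by (3).

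Put $\Delta=\|\mathcal P^k-\tilde{\mathcal P}^k\|_1$, $\eta=\epsilon\sqrt k$, and $\ell=\log(3/\delta)>1$. We must show that $\Delta\le6\eta$, and since $\Delta\le2$ we may assume $\eta\le1$. Condition (4) reads $m\ge24k\ell/\eta^2$, so the integer $t=\lceil2\ell/\eta\rceil$ satisfies

$$\frac{2\ell}{\eta}\le t\le\frac{3\ell}{\eta}\le\frac{\eta m}{8k}.\tag{6}$$

In particular, $1\le t\le m/4$.

By Lemma 1 and linearity of expectation, $\mathbb E\langle r^t\rangle=\mathbb E[R^t]$ and $\mathbb E\langle r^{-t}\rangle=\mathbb E[R^{-t}]$. By Markov's inequality, each of these two averages exceeds $2/\delta$ times its mean with probability at most $\delta/2$. So with probability at least $1-\delta$, Lemmas 1 and 2 give

$$\left(1+\frac\Delta2\right)^t\le1+\frac4{\delta^2}\,e^{4kt^2/m}\le e^{2\ell+4kt^2/m}.$$

Taking logarithms and dividing by $t$,

$$\frac\Delta4\le\log\left(1+\frac\Delta2\right)\le\frac{2\ell}{t}+\frac{4kt}{m}\le\eta+\frac\eta2,$$

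where the first step uses $\log(1+x)\ge x/2$ on $[0,1]$ and the last uses (6). Thus $\Delta\le6\eta$. □

## 5 Analysis

The proof is now complete. We close with two comparisons to the original result.

- **Projection dimension.** To guarantee $L_1$ error $\alpha\le1$, the original theorem asks for a dimension of order $k^2\alpha^{-2}\log(N/\delta)$. Setting $\epsilon=\alpha/(6\sqrt k)$ in Theorem 1 shows that order $k\alpha^{-2}\log(3/\delta)$ suffices. For document threading, the dimension thus depends on neither the number of documents nor the thread length. We have not optimized the constants, and they are too large to justify the choice $d=50$ made in the experiments of Gillenwater et al. (2012).

- **Individual sets.** The original proof also bounds the relative error of every set's probability, although the theorem does not state this. At the original dimension, Lemma 1 recovers such a bound too. Suppose $0<\epsilon,\delta<1/2$ and $d$ is at least the value in (1). Then $m\ge24\ell'/\epsilon^2$ with $\ell'=\log(3N/\delta)$, so $t=\lceil2\ell'/\epsilon\rceil$ is at most $\epsilon m/8$. Apply Markov's inequality to unweighted sums over $\mathcal S$, which have at most $N^k$ terms. With probability at least $1-\delta$,
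$$\left(\frac{\max r}{\min r}\right)^t\le\Big(\sum_{Y\in\mathcal S}r(Y)^t\Big)\Big(\sum_{Y\in\mathcal S}r(Y)^{-t}\Big)\le\left(\frac{2N^k}{\delta}\right)^2e^{4kt^2/m}\le e^{2k\ell'+4kt^2/m}\le e^{3k\epsilon t/2}.$$
Since $\langle r\rangle$ lies between $\min r$ and $\max r$, Equation (3) then gives $e^{-3k\epsilon/2}\le\tilde{\mathcal P}^k(Y)/\mathcal P^k(Y)\le e^{3k\epsilon/2}$ for all $Y\in\mathcal S$.

## 6 Conclusion

A Gaussian projection reweights a $k$-DPP by identically distributed factors, and one positive and one negative moment of that common distribution control the variational error. This observation gives an elementary proof of the projection theorem, with a smaller error and no dependence on the number of items. Gaussianity enters only through Lemma 1, so a natural next step is to look for comparable moment bounds for sparse or discrete projections.
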